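# Observational Imitation in Finite-Length Games with General Information and Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A game observationally imitates another if it can reproduce every distribution of play that the other generates. Penalva-Zuasti and Ryall gave sufficient graphical conditions for imitation when each player in the imitating game sees each earlier move either perfectly or not at all. We give a necessary and sufficient graphical condition. Both games may have arbitrary Borel signals, and the action sets may be any standard Borel spaces that do not vary with the history. If imitation fails in a game of $t$ moves, the failure is exposed by tossing one fair coin per move, and it amounts to at least $4^{-t}$ in total variation. This bound is sharp up to a constant factor. The reduction to coin tosses extends to history-dependent action sets when actions are countable, and can fail otherwise. We also show that imitation cannot be generated by transformations that alter a bounded number of moves at a time.

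**Keywords:** information structure, observational imitation, extensive-form game, conditional independence, staged tree

## 1 Introduction

This paper asks when an observer who records the actions taken in one game can never rule out that a different game is being played. The question was posed by Penalva-Zuasti and Ryall (2003), hereafter PR. They attach to each game a directed graph, its influence opportunity diagram (IOD), and obtain sufficient conditions for imitation by comparing diagrams (their Propositions 3, 4 and 7). These conditions allow infinite action sets. They require the imitating game to have *exact information*, meaning that every signal is a list of earlier actions.

Many games do not have exact information. Firms see total output, bidders see the highest bid, and outsiders learn whether a motion passed. As PR point out, the IOD does not determine imitation in such games.

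Our main result, Proposition 1, removes the restriction on information and makes the test necessary as well as sufficient. It applies whenever the set of actions available at a move does not depend on the history. The idea is to draw one diagram for each history of the imitating game. Imitation holds exactly when the differences between histories in the same information set are confined to parts of the diagram that are disconnected from the current move.

The test involves no probabilities, although the action sets may be continua and the strategies need not have densities. It follows that imitation of all strategies is decided by those that toss a single coin at each move. It also follows that approximate imitation, if sufficiently accurate, is exact. The accuracy needed depends only on the number of moves, and Proposition 2 determines it up to a constant factor.

Two further results mark the limits of such tests. Proposition 3 treats history-dependent action sets. It characterizes imitation in the countable case, and exhibits a market game that can be imitated on all discrete strategies but not on Gaussian ones. Thus the passage from finite to continuous behavior in Proposition 1 is not a matter of approximation. Proposition 4 shows that PR's method of combining changes of information with indistinguishability is incomplete for general games, however often it is iterated.

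The next section gives an example. Section 3 sets out the model, Section 4 presents the characterization, and Section 5 presents the two further results. Section 6 discusses related research and the sources of our methods. Background results are in Appendix A and proofs in Appendix B.

## 2 A motivating example

Consider three games with four moves, each a choice from $[0,\infty)$. In $\Gamma^A$, a regulator sets a subsidy $a_1$. Firm 2 observes nothing and supplies an input $a_2$. Firm 3 observes $a_2$, learns the subsidy only if $a_2=0$, and supplies an input $a_3$. A buyer observes the output $a_2a_3$ and bids $a_4$. The game $\Gamma^B$ is the same except that output is $a_2+a_3$.

In $\Gamma^C$ the order of play is $1,4,3,2$. The buyer observes nothing and firm 3 observes $(a_1,a_4)$. Firm 2 observes $(a_1,a_3)$ and learns the bid only if $a_3>0$.

The first two games have the same IOD, with arrows $1\to3$, $2\to3$, $2\to4$ and $3\to4$. Yet $\Gamma^C$ imitates only the first. In $\Gamma^B$, firm 2 can supply nothing, firm 3 can copy the subsidy, and the buyer can copy output. The bid then equals a random subsidy, which is impossible in $\Gamma^C$.

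In $\Gamma^A$, the arrow $1\to3$ operates only when $a_2=0$ and the arrow $3\to4$ only when $a_2>0$, so nothing travels along both. Moreover, once we know that $a_3=0$, the arrow $2\to4$ is idle. A complete test must keep track of both phenomena.

## 3 The model

### 3.1 Games and strategies

A game $\Gamma$ has a linearly ordered set $T$ of $t<\infty$ moves. Move $j$ has a standard Borel action set $A_j$ with at least two elements. Write $\mathbf A_D=\prod_{j\in D}A_j$ and $\mathbf A=\mathbf A_T$. Until Section 5.1, every action in $A_j$ is always feasible.

The player at move $j$ observes a *signal* $\iota_j(a)$. Here $\iota_j$ is a Borel map from $\mathbf A$ to a standard Borel space $S_j$, and it depends only on the actions preceding $j$. Its level sets form the *information partition* at $j$. A move with a constant signal is *blind*. Payoffs and the ownership of moves play no role, and perfect recall is not needed.

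A *behavior profile* $\theta$ consists of Borel probability kernels $\theta_j$ from $S_j$ to $A_j$. It induces a distribution $m_\theta$ on $\mathbf A$. A *rule* at $j$ is a Borel map $s_j:S_j\to A_j$. Let $P_j$ be the set of rules, $P_K=\prod_{j\in K}P_j$ and $P=P_T$. The play of $s\in P$ is denoted $a(s)$.

A *coin-toss profile* specifies two rules at each move, possibly equal, and chooses between them by a fair coin, independently across moves. This is a behavior profile, and under it every probability is an integer multiple of $2^{-t}$.

### 3.2 Imitation

Let $\Gamma'$ be a game whose moves form a subset $O\subseteq T$. It has the same action sets as $\Gamma$, but its own order and its own signals $\iota'_r$. PR's case is $O=T$. Taking $O\ne T$ allows $\Gamma$ to have unrecorded moves, such as correlating devices. When the games are compared, $m_\theta$ stands for its marginal on $\mathbf A_O$.

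**Definition 1** (PR). $\Gamma'$ *imitates* $\Gamma$, written $\Gamma\preceq\Gamma'$, if for each behavior profile $\theta$ of $\Gamma$ there is a behavior profile $\theta'$ of $\Gamma'$ with $m_\theta=m_{\theta'}$. Games that imitate each other are *indistinguishable*.

Let $\|p-q\|=\sup_E|p(E)-q(E)|$. The *imitation gap* is
$$\delta(\Gamma,\Gamma')=\sup_\theta\inf_{\theta'}\|m_\theta-m_{\theta'}\|.$$

## 4 Characterizing imitation between games

### 4.1 Conditional influence diagrams

Fix $r\in O$. Let $D$ be the set of moves that precede $r$ in $\Gamma'$, and let $H=T\setminus D$, so that $r\in H$. The histories at $r$ in $\Gamma'$ are the points $x\in\mathbf A_D$, and we regard $\iota'_r$ as a function of $x$. In $\Gamma$, a move of $D$ may come before or after $r$.

Two action profiles $a,b\in\mathbf A$ *conflict* at move $l$ if $\iota_l(a)=\iota_l(b)$ but $a_l\ne b_l$. In other words, no single rule at $l$ could have produced both.

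**Definition 2.** The *conditional influence diagram* $G_x$ has vertex set $T$. For $i\in H$ and $j\in D\cup\{r\}$ with $i\neq j$, it has an arrow $i\to j$ if there are $a,b\in\mathbf A$ such that

1. $a_D=b_D=x$;
2. $a$ and $b$ conflict at no move of $H\setminus\{i\}$; and
3. $\iota_j(a)\ne\iota_j(b)$.

Let $K(x)$ be the connected component of $r$ in $G_x$, with directions ignored.

Thus $i\to j$ means that a change of rule at $i$ alone can alter what $j$ sees, while the actions in $D$ are held at $x$.

**Definition 3.** A move $j\in D\cup\{r\}$ *separates* the histories $x$ and $x'$ if either

1. $j\in D$ and $x_j\ne x'_j$; or
2. there are $a,b\in\mathbf A$ that conflict at no move of $H$ and satisfy $a_D=x$, $b_D=x'$ and $\iota_j(a)\ne\iota_j(b)$.

### 4.2 A complete test

**Proposition 1.** *The following are equivalent.*

1. $\Gamma\preceq\Gamma'$.
2. *For every coin-toss profile $\theta$ of $\Gamma$, some behavior profile $\theta'$ of $\Gamma'$ satisfies $\|m_\theta-m_{\theta'}\|<4^{-t}$.*
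3. *For every $r\in O$ and all histories $x,x'$ with $\iota'_r(x)=\iota'_r(x')$, no move in $K(x)$ separates $x$ and $x'$.*

To see the test at work, take $\Gamma=\Gamma^A$ and $\Gamma'=\Gamma^C$. No move separates a history from itself, so only $r=4$ and $r=2$ need attention.

For $r=4$ we have $D=\{1\}$ and $K(x)=\{2,3,4\}$, and the question is whether move 4 separates two subsidies. Profiles with no conflict in $H$ have the same $a_2$. If it is zero, both outputs are zero. If it is positive, the profiles also have the same $a_3$. So move 4 does not separate. In $\Gamma^B$ it does, because $a_3$ may differ when $a_2=0$.

For $r=2$, distinct histories in one information set have $x_3=0$ and differ only in the bid. Only move 4 separates them, and $K(x)=\{2,3\}$. Hence $\Gamma^A\preceq\Gamma^C$.

If $\Gamma$ has exact information, an arrow $i\to j$ of $G_x$ is a directed path in the IOD whose interior lies in $H$, whatever the value of $x$. When both games have exact information, condition 3 therefore becomes the $d$-separation test in PR's Proposition 7.

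Definition 1 quantifies over all Borel kernels, whereas condition 3 quantifies over finitely many action profiles. For semialgebraic games it is a first-order sentence about real numbers, so the theorem of Tarski (1951) gives the following.

**Corollary 1.** *There is an algorithm that decides whether $\Gamma\preceq\Gamma'$ when the action sets and signals are semialgebraic and specified with rational coefficients.*

### 4.3 The size of the gap

By Proposition 1, a game that fails to imitate another cannot come arbitrarily close to doing so, however rich its action sets and signals. The margin given there has the correct order.

**Proposition 2.** *If $\Gamma\not\preceq\Gamma'$, then $\delta(\Gamma,\Gamma')\ge4^{-t}$. For every $t\ge3$ there are games on the same $t$ binary moves with $\Gamma\not\preceq\Gamma'$ and $\delta(\Gamma,\Gamma')\le32\cdot4^{-t}$.*

## 5 The limits of simple tests

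### 5.1 History-dependent action sets

In a *game with menus*, the player who sees the signal $v$ at move $j$ must choose from a set $C_j(v)\subseteq A_j$. We assume that $C_j$ has a Borel graph and a Borel selection. Rules and behavior profiles must respect the menus. Following PR, we compare games with the same moves and the same set of feasible action profiles.

For a feasible history $x$ at move $r$ of $\Gamma'$, let
$$E_x=\{s\in P: a(s)_D=x\}$$
be the set of rule profiles of $\Gamma$ that produce it. This set is nonempty. The next definition applies with or without menus.

**Definition 4.** Histories $x,x'$ at $r$ are *interchangeable* if there are $K\subseteq T$, $F\subseteq P_K$ and $L,L'\subseteq P_{T\setminus K}$ such that $E_x=F\times L$, $E_{x'}=F\times L'$, and $a_r(s)$ is a function of $s_K$ alone on $E_x\cup E_{x'}$.

**Proposition 3.** *Let $\Gamma,\Gamma'$ be games with menus, with the same moves and feasible action profiles.*

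*(a) If condition 3 of Proposition 1 holds when the menus are ignored, then $\Gamma\preceq\Gamma'$.*

*(b) If the action sets are countable, conditions 1 and 2 of Proposition 1 are equivalent. They hold if and only if any two feasible histories in one information set of $\Gamma'$ are interchangeable.*

*(c) There are such games, with three moves and exact information, for which $\Gamma'$ reproduces every countably supported distribution of $\Gamma$ but $\Gamma\not\preceq\Gamma'$.*

The games in (c) describe a market. In one, a seller and a buyer independently submit linear schedules, and an auctioneer must announce where they cross. In the other, the auctioneer names a point first, and the traders independently choose schedules through it.

We do not characterize imitation for games that have both menus and uncountable action sets. Part (c) shows that the behavior of discrete strategies cannot decide that case.

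### 5.2 Step-wise transformations

PR's Proposition 4 establishes imitation by combining a change of information with passage to an indistinguishable game. For finite games of exact information without menus, iterating these operations is complete. Indeed, Chickering (2002), proving a conjecture of Meek, showed that every inclusion between directed acyclic graph models results from adding arrows and reversing covered arrows. Each such step changes the information at no more than two moves.

PR's footnote 10 reports a question of Dekel about transformations in the style of Thompson (1952). One may ask the analogous question for imitation under general information. If transformations must preserve the moves and action sets, no local ones suffice.

**Proposition 4.** *For every $t\ge4$ there are games $\Gamma\preceq\Gamma'$ on the same $t$ binary moves, without menus, with the following property. Every chain*
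$$\Gamma=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_m=\Gamma'$$
*of games on these moves, in any orders of play, has a step that changes the information partitions of at least $t-1$ moves. That step is not a refinement of information, and its two games are not indistinguishable.*

## 6 Discussion

In their later article, Penalva and Ryall (2008) describe equality of the sets of distributions as difficult to characterize, and study equality of conditional independencies instead. Proposition 1 characterizes the distributional notion itself.

Finite game trees with information sets are known in statistics as staged trees. Görgen and Smith (2018) describe their equivalence classes by swap and resize operations. Pensar et al. (2015) and Duarte and Solus (2021) give graphical criteria for equivalence within classes of context-specific models. These results concern finite state spaces. In their language, Proposition 4 says that the analogue of Meek's conjecture fails for staged trees with a fixed order of variables, already on four binary variables.

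The closest work on general information is that of Heymann, De Lara and Chancelier (2021). They define a conditional precedence relation from information fields and derive a sufficient condition for conditional independence of countably valued variables. They allow systems with no fixed order of play, and note the obstacles to a continuous version in that generality. Our diagrams are close in spirit to their relation. The division of the conditioning moves into two groups also appears in their criterion.

The algebraic step in our proof, factoring multilinear probability polynomials, follows Miklau and Suciu (2004) and Garrabrant (2021). They use it to characterize independence under all product measures on a finite space. Lemma 2 and Proposition 3(b) adapt this idea to imitation.

Mayer (2024) extends that theory to general spaces. His criterion is formulated almost surely with respect to a reference measure, and he shows by example that this dependence cannot be avoided in general. Proposition 3(c) is a game-theoretic relative of his example, and the Jacobian that drives it is familiar from the work of Spirtes (1995) on nonlinear feedback. Proposition 1 shows that the difficulty disappears for games without menus. There, one pointwise condition governs all behavior profiles, including singular ones.

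## A Measure-theoretic tools

We use three standard facts. Write $\Delta(Y)$ for the probability measures on $Y$.

**Theorem 1** (Kallenberg, 2002, Lemma 3.22). *If $\theta_j$ is a probability kernel from $S_j$ to a standard Borel space $A_j$, there is a measurable $\varphi_j:S_j\times[0,1]\to A_j$ such that $\varphi_j(v,\cdot)$ carries Lebesgue measure to $\theta_j(\cdot\mid v)$ for every $v$.*

For each $A_j$, fix a refining sequence of finite Borel partitions that generates its $\sigma$-algebra. Let $[b]_n$ be the cell of the $n$th partition containing $b$. For a compact metric space $\Omega$, a measure $\mu\in\Delta(\Omega)$ and a Borel map $g:\Omega\to A_j$, put
$$U(\mu,g,b)=\lim_{n\to\infty}\mu(\,\cdot\mid g\in[b]_n).$$
This is defined when all the conditioning events have positive measure and the weak limit exists.

**Theorem 2.** *$U(\mu,g,b)$ is defined for $\mu\circ g^{-1}$-almost every $b$, and is a conditional distribution of $\omega$ given $g(\omega)=b$. If $\mu^z$ is a Borel kernel and $g(z,\omega)$ is jointly Borel, then $(z,b)\mapsto U(\mu^z,g(z,\cdot),b)$ is a Borel map with a Borel domain.*

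The first assertion is martingale convergence, applied to a countable dense set of continuous functions on $\Omega$. The second holds because each term of the sequence is Borel in $(z,b)$ and $\Delta(\Omega)$ is compact metrizable.

Suppose that $\Omega=\Omega_1\times\Omega_2$ and that $g$ depends only on the first factor. Directly from the definition,
$$U(\nu\otimes\rho,g,b)=U(\nu,g,b)\otimes\rho, \tag{1}$$
with either side defined exactly when the other is. This holds for every $b$, not merely for almost every $b$.

**Theorem 3.** *Let $\iota:B\to S$ and $Q:B\to Y$ be Borel maps between nonempty standard Borel spaces. If $Q$ is constant on the level sets of $\iota$, then $Q=\kappa\circ\iota$ for a Borel map $\kappa:S\to Y$.*

To see this, embed $Y$ as a Borel subset of $\{0,1\}^{\mathbb N}$. For each $n$, the analytic sets $\iota(\{Q_n=0\})$ and $\iota(\{Q_n=1\})$ are disjoint. By Lusin's theorem (Kechris, 1995, Theorem 14.7), a Borel set separates them, and this defines $\kappa_n$. Wherever the resulting sequence is not in $Y$, replace it by a fixed element of $Y$.

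## B Proofs

### B.1 Preliminary results

Fix $r$, $D$ and $H$ as in Section 4.1. In a game without menus, define the *forced play* $a^x(s)$ recursively in the order of $\Gamma$: a move $j\in D$ takes the action $x_j$, and a move in $H$ follows its rule. Let
$$\iota_j^x(s)=\iota_j(a^x(s)).$$
Both objects depend on $s$ only through $s_H$. By induction along the order of play,
$$s\in E_x\iff s_j(\iota_j^x(s))=x_j\ \text{ for all }j\in D, \tag{2}$$
and in that case $a(s)=a^x(s)$.

**Lemma 1.** *In a game without menus, $i\to j$ in $G_x$ if and only if $\iota_j^x$ depends on $s_i$. The second alternative of Definition 3 holds if and only if $\iota_j^x\ne\iota_j^{x'}$ as functions on $P$.*

*Proof.* Two forced plays that use the same rule at $l\in H$ do not conflict at $l$. This gives both "if" statements.

Conversely, if $a$ and $b$ do not conflict at $l$, there is a rule $s_l$, with at most two values, such that $s_l(\iota_l(a))=a_l$ and $s_l(\iota_l(b))=b_l$. For the first assertion, use these rules on $H\setminus\{i\}$, and at $i$ use in turn the constant rules $a_i$ and $b_i$. The resulting forced plays are $a$ and $b$. For the second, use these rules on all of $H$. Then $a^x(s)=a$ and $a^{x'}(s)=b$. ∎

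**Lemma 2.** *With or without menus, condition 2 of Proposition 1 implies that any two feasible histories $x,x'$ with $\iota'_r(x)=\iota'_r(x')$ are interchangeable.*

*Proof.* If $x=x'$, take $K=T$. Suppose that $x\ne x'$.

*Step 1: an exact identity for coin-toss profiles.* Fix $y\in A_r$. For a distribution $p$, let $p_1,\dots,p_4$ be the probabilities of the disjoint events
$$\{a_D=x,\,a_r=y\},\quad\{a_D=x,\,a_r\ne y\},\quad\{a_D=x',\,a_r=y\},\quad\{a_D=x',\,a_r\ne y\},$$
and put $J(p)=p_1p_4-p_2p_3$. Every distribution $q$ of $\Gamma'$ has $J(q)=0$, since the same mixture is played at $x$ and at $x'$.

Let $w=(p+q)/2$. Then $J(p)-J(q)=\int\psi\,d(p-q)$, where $\psi$ equals $w_4,-w_3,-w_2,w_1$ on the four events and zero elsewhere. The values of $\psi$ lie in an interval of length at most one. Hence $|J(p)|\le\|p-q\|$.

If $p$ comes from a coin-toss profile, then $J(p)$ is an integer multiple of $4^{-t}$. Condition 2 therefore forces $J(p)=0$.

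*Step 2: a polynomial identity.* Let $R=\prod_jR_j$ be a product of finite sets of rules that meets both $E_x$ and $E_{x'}$. Introduce a block of variables $z_j=(z_{j,u})_{u\in R_j}$ for each move, and put
$$f_y=\sum_{\substack{s\in R\cap E_x\\ a_r(s)=y}}\ \prod_{j\in T}z_{j,s_j},\qquad f=\sum_yf_y.$$
Define $f'_y$ and $f'$ in the same way from $E_{x'}$. Both $f$ and $f'$ are nonzero.

The polynomial $f_yf'-f'_yf$ is a quadratic form in each block. By Step 1, it vanishes whenever every block is the average of two standard basis vectors, possibly equal. A quadratic form that vanishes at all such averages is zero. Applying this to one block at a time gives
$$f_yf'=f'_yf\qquad\text{for all }y.$$

*Step 3: factorization.* Let $g$ be a greatest common divisor of the $f_y$. Write $f_y=ge_y$ and $e=\sum_ye_y$. Then $e_yf'=f'_ye$ for every $y$. Since the $e_y$ have no common factor, $e$ divides $f'$. Thus $f'=g'e$ and $f'_y=g'e_y$ for some polynomial $g'$.

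A divisor of a nonzero polynomial that is homogeneous in a block is itself homogeneous in that block. So $g$ has degree zero or one in each block. Let $K$ be the set of blocks where it has degree zero. Then $e$ and the nonzero $e_y$ are linear in each block of $K$ and involve no other block. The same is true of $g$ and $g'$ with $T\setminus K$ in place of $K$.

No cancellation occurs in a product of polynomials in disjoint variables. Comparing the monomials of $f_y=ge_y$ and $f'_y=g'e_y$, we find that for all $s\in R\cap E_x$ and $\tilde s\in R\cap E_{x'}$,
$$\begin{aligned}(\tilde s_K,s_{T\setminus K})&\in E_x, &\text{with action }&a_r(\tilde s)\text{ at }r,\\ (s_K,\tilde s_{T\setminus K})&\in E_{x'}, &\text{with action }&a_r(s)\text{ at }r.\end{aligned}\tag{3}$$

*Step 4: one set $K$ for all rules.* Some $K$ satisfies (3) on all of $E_x\times E_{x'}$. Otherwise, choose a violating pair for each of the $2^t$ sets $K$. A finite product $R$ containing all these profiles would contradict Step 3.

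For this $K$, (3) shows that $E_x$ and $E_{x'}$ have the same projection $F$ on $P_K$. Given $u\in F$, take any $\tilde s\in E_{x'}$ with $\tilde s_K=u$. For every $s\in E_x$, the profile $(u,s_{T\setminus K})$ lies in $E_x$ and has action $a_r(\tilde s)$ at $r$. Together with the symmetric statement, this is Definition 4. ∎

**Lemma 3.** *In a game without menus, if $x$ and $x'$ are interchangeable, then no move in $K(x)$ separates them.*

*Proof.* Take $K$ as in Definition 4, and let $z$ denote either $x$ or $x'$. Write $s^z$ for the profile obtained from $s$ by giving each $j\in D$ the constant rule $z_j$. Then $s^z\in E_z$. Also,
$$u\in E_x,\ w\in E_z\ \Longrightarrow\ (u_K,w_{T\setminus K})\in E_z. \tag{4}$$
Taking $u=s^x$ and $w=s^{x'}$ shows that $x_j=x'_j$ for $j\in K\cap D$. Moreover $r\in K$, because changing the rule at $r$ in $s^x$ can change $a_r$ without leaving $E_x$.

We claim that
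$$s_K=\tilde s_K\ \Longrightarrow\ \iota_j^x(s)=\iota_j^z(\tilde s)\qquad\text{for }j\in K\cap(D\cup\{r\}). \tag{5}$$

First let $j\in K\cap D$. Obtain $u$ from $s^x$ by using at $j$ a rule that selects $x_j$ at the signal $\iota_j^x(s)$ and at no other signal. By (2), $u\in E_x$. By (4), $(u_K,\tilde s^z_{T\setminus K})\in E_z$. This profile agrees with $\tilde s$ on $H$, so (2) gives $u_j(\iota_j^z(\tilde s))=z_j=x_j$. This proves (5) for $j$.

For $j=r$, fix $y\in A_r$. In both $s$ and $\tilde s$, replace the rule at $r$ by one that selects $y$ at the signal $\iota_r^x(s)$ and at no other. This does not affect the signals at $r$. The profiles $s^x$ and $\tilde s^z$ agree on $K$, so they take the same action at $r$, namely $y$. This proves (5).

For $j\in D\setminus K$, repeat the first argument with $z=x$ and with $K$ and $T\setminus K$ exchanged. It shows that $\iota_j^x$ depends only on $s_{T\setminus K}$.

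By Lemma 1, this fact and (5) with $z=x$ imply that no arrow of $G_x$ joins $K$ to its complement. Hence $K(x)\subseteq K$. Finally, (5) with $z=x'$ and $\tilde s=s$, together with $x_{K\cap D}=x'_{K\cap D}$, shows that no move in $K$ separates $x$ and $x'$. ∎

### B.2 Proposition 1

Condition 1 trivially implies condition 2, which implies condition 3 by Lemmas 2 and 3.

Assume condition 3, and fix $\theta$ and $r\in O$. We construct a version of the conditional distribution of $a_r$ given $a_D$ that depends only on $\iota'_r(a_D)$. Individual histories may have probability zero, so the version must be chosen consistently across histories.

*Step 1: independent seeds.* Let $\omega$ have Lebesgue measure $\lambda$ on $\Omega=[0,1]^T$. With $\varphi_j$ from Theorem 1, define rules $s(\omega)_j=\varphi_j(\cdot,\omega_j)$. The play $a(s(\omega))$ has distribution $m_\theta$. Let $X$ be its restriction to $D$, and let $Y$ be its action at $r$.

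For $j\in D\cup\{r\}$, put
$$g_j^x(\omega)=\varphi_j\big(\iota_j^x(s(\omega)),\omega_j\big).$$
This is jointly Borel in $(x,\omega)$. It involves only those coordinates of $x$ that precede $j$ in $\Gamma$. Furthermore,
$$X_j=g_j^X(\omega)\quad(j\in D),\qquad Y=g_r^X(\omega).$$

*Step 2: conditioning in the order of $\Gamma$.* List $D$ as $j_1,\dots,j_m$ in the order of $\Gamma$. Define
$$\mu_0^x=\lambda,\qquad \mu_k^x=U\big(\mu_{k-1}^x,\,g_{j_k}^x,\,x_{j_k}\big).$$
By Theorem 2, $\mu_k^x$ is a Borel function of $(x_{j_1},\dots,x_{j_k})$ with a Borel domain. We claim that $\mu_k^X$ is almost surely defined and is a conditional distribution of $\omega$ given $X_{j_1},\dots,X_{j_k}$.

Suppose this holds for $k-1$, and let $Z=(X_{j_1},\dots,X_{j_{k-1}})$. Given $Z=z$, the pair $(\omega,X_{j_k})$ is distributed as $(\omega,g^z_{j_k}(\omega))$ under $\mu^z_{k-1}$. Apply Theorem 2 for each $z$ at which $\mu^z_{k-1}$ is defined, and integrate over $z$. It follows that $\mu_k^X$ is almost surely defined and that, for bounded Borel $h$,
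$$\mathbb E\,h(Z,X_{j_k},\omega)=\mathbb E\int h(Z,X_{j_k},\omega')\,\mu_k^X(d\omega').$$
This proves the claim.

Let $B\subseteq\mathbf A_D$ be the domain of $\mu_m^x$. For $x\in B$, let $Q(x)$ be the distribution of $g_r^x$ under $\mu_m^x$. Then $B$ is a Borel set of probability one, and $Q$ is a Borel version of the conditional distribution of $Y$ given $X$.

*Step 3: only the component of $r$ matters.* Fix $x\in B$ and write $K=K(x)$. No arrow of $G_x$ joins $K$ to its complement. By Lemma 1, for $j\in D\cup\{r\}$ the function $g_j^x$ depends only on $\omega_K$ if $j\in K$, and only on $\omega_{T\setminus K}$ otherwise.

Repeated use of (1) gives
$$\mu_m^x=\nu^x\otimes\rho^x.$$
Here $\nu^x$ is obtained from Lebesgue measure on $[0,1]^K$ by applying $U(\cdot,g_j^x,x_j)$ for $j\in K\cap D$, in the order of $\Gamma$. Since $r\in K$, $Q(x)$ is the distribution of $g_r^x$ under $\nu^x$. Thus $Q(x)$ is determined by
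$$K,\qquad (x_j)_{j\in K\cap D},\qquad (\iota_j^x)_{j\in K\cap(D\cup\{r\})}. \tag{6}$$

*Step 4: comparison of histories.* Let $x,x'\in B$ satisfy $\iota'_r(x)=\iota'_r(x')$. By condition 3 and Lemma 1, $\iota_j^x=\iota_j^{x'}$ for all $j\in K(x)\cap(D\cup\{r\})$. Every arrow of $G_x$ within $K(x)$ is therefore an arrow of $G_{x'}$, and so $K(x)\subseteq K(x')$. By symmetry the two components are equal.

Condition 3 also gives $x_j=x'_j$ on $K(x)\cap D$. So the data (6) coincide, and $Q(x)=Q(x')$.

By Theorem 3, there is a Borel kernel $\theta'_r$ with $Q(x)=\theta'_r(\cdot\mid\iota'_r(x))$ on $B$. Construct such a kernel for each $r\in O$. The chain rule, taken in the order of $\Gamma'$, gives $m_{\theta'}=m_\theta$. ∎

### B.3 Proposition 2

If $\Gamma\not\preceq\Gamma'$, then condition 2 of Proposition 1 fails, which gives the lower bound.

For the example, let $n=t-2$ and let all actions be 0 or 1. In $\Gamma$, $n$ blind voters move first. Then move $u$ observes only whether all votes are 1, and move $v$ observes only whether all votes are 0. In $\Gamma'$, moves $u$ and $v$ come first and are blind, and each voter observes the entire history. Thus $\Gamma'$ generates exactly the distributions under which $a_u$ and $a_v$ are independent.

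In $\Gamma$, let voter $i$ choose 1 with probability $p_i$. Given the votes, $a_u$ and $a_v$ are independent, with means
$$\alpha+\beta\,\mathbf 1\{\text{all votes are }1\},\qquad \alpha'+\beta'\,\mathbf 1\{\text{all votes are }0\},$$
where $|\beta|,|\beta'|\le1$. Therefore
$$\operatorname{Cov}(a_u,a_v)=-\beta\beta'\prod_{i=1}^np_i(1-p_i).$$
This can be nonzero, so $\Gamma\not\preceq\Gamma'$. Its absolute value is at most $4^{-n}$.

Replace the distribution of $(a_u,a_v)$ by the product of its marginals, and keep a version of the conditional distribution of the votes. The result is a distribution of $\Gamma'$ at distance $2|\operatorname{Cov}(a_u,a_v)|\le32\cdot4^{-t}$. ∎

### B.4 Proposition 3

(a) Given a feasible $\theta$, Proposition 1 provides a profile $\theta'$, possibly violating the menus, with $m_{\theta'}=m_\theta$. This distribution is concentrated on feasible profiles. So the Borel set of signals $v$ with $\theta'_r(C'_r(v)\mid v)<1$ has probability zero. Use the Borel selection on that set.

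(b) Condition 1 implies condition 2, which implies interchangeability by Lemma 2. For the converse, restrict each $S_j$ to the countable range of $\iota_j$. Given $\theta$, draw all the values $s_j(v)$ independently from $\theta_j(\cdot\mid v)$. This defines a product measure $\mu$ on $P$ under which play has distribution $m_\theta$.

Suppose that $x$ and $x'$ are interchangeable and have positive probability. The sets $F,L,L'$ are measurable, being sections of $E_x$ and $E_{x'}$. Conditional on either history, $s_K$ has distribution $\mu_K(\cdot\mid F)$. So $a_r$ has the same conditional distribution at both.

Use this common distribution at each information set of $\Gamma'$ that has positive probability, and any feasible action at the others. The menus are respected because the two games have the same feasible profiles. The chain rule gives $m_{\theta'}=m_\theta$.

(c) The seller chooses a line $q=c+up$ and the buyer a line $q=d-vp$, where $c,d\in\mathbb R$ and $u,v\in\{1,2\}$. The auctioneer chooses $(p,q)\in\mathbb R^2$.

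In $\Gamma$, the traders are blind. The auctioneer sees both lines and must choose their intersection. In $\Gamma'$, the auctioneer moves first and may choose any point. Each trader sees only that point and must choose one of his two lines through it. The feasible profiles coincide.

Suppose that the traders in $\Gamma$ use countably supported mixtures. The event that $(p,q)$ is announced is the intersection of two events: that the seller's line contains the point, and that the buyer's line does. So the lines are independent given any announcement of positive probability, and $\Gamma'$ reproduces the distribution.

Now let $c,d,u,v$ be independent, with $c,d$ standard normal and $u,v$ uniform. Let $\phi$ be the standard normal density. The map $(p,q)\mapsto(c,d)=(q-up,\,q+vp)$ has Jacobian of absolute value $u+v$. Hence, given $(p,q)$, the probability of $(u,v)$ is proportional to
$$\phi(q-up)\,\phi(q+vp)\,(u+v).$$
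The odds ratio of this $2\times2$ table is $(2\cdot4)/(3\cdot3)\ne1$. In $\Gamma'$ the slopes are always independent given $(p,q)$. Thus $\Gamma\not\preceq\Gamma'$. ∎

### B.5 Proposition 4

Let $n=t-2\ge2$. The moves are a state $0$, voters $1,\dots,n$, and a decision $d$. All actions are 0 or 1.

In $\Gamma$, the order is $0,1,\dots,n,d$. If all earlier votes are 1, a voter learns only that fact. Otherwise she observes the entire history, including $a_0$. Move $d$ observes the product $a_1\cdots a_n$.

In $\Gamma'$, the order is $0,d,n,1,\dots,n-1$. Moves $0$ and $d$ are blind, and voter $n$ observes $(a_0,a_d)$. The other voters observe the entire history, except that $a_d$ is withheld when $a_n=0$. By the chain rule, $\Gamma'$ generates exactly the distributions satisfying the following two conditions:

- **(I)** $a_0$ and $a_d$ are independent.
- **(II)** Given $a_0$ and the event $a_n=0$, the action $a_d$ is independent of $(a_1,\dots,a_{n-1})$.

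In $\Gamma$, the probability that all votes are 1 does not depend on $a_0$, and the signal at $d$ is constant when $a_n=0$. So $\Gamma\preceq\Gamma'$.

Let $\Gamma\preceq\Gamma^*\preceq\Gamma'$. Two histories of $\Gamma^*$ must lie in different information sets if some full-support distribution of $\Gamma$ gives them different conditional distributions for the next action. We apply this mainly to the distribution $p^\circ$ under which $a_0,\dots,a_n$ are independent fair coins and, given these, $a_d=a_1\cdots a_n$ with probability $3/4$.

**Case 1: no voter precedes $d$ in $\Gamma^*$.** The signal at $d$ depends at most on $a_0$, so its partition does not refine that of $\Gamma$.

Consider a voter, at a history in which all earlier votes are 1. Under $p^\circ$, she votes 1 with conditional probability above $1/2$ if $a_d=1$, and below $1/2$ if $a_d=0$. Her signal in $\Gamma^*$ therefore distinguishes the two values of $a_d$ there. Thus the partitions at $1,\dots,n,d$ all differ from those of $\Gamma$.

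Moreover, in $\Gamma^*$ we may let $a_0=0$, let $a_d$ be a fair coin, let the first voter copy it, and let the others vote 0. The product of the votes is then constant, while $a_d$ is correlated with a vote. This is impossible in $\Gamma$, so $\Gamma^*\not\preceq\Gamma$.

**Case 2: the voters preceding $d$ in $\Gamma^*$ are $j_1,\dots,j_k$, in that order, with $k\ge1$.** We show that $\Gamma^*$ has the same information partitions as $\Gamma$. Rules now refer to $\Gamma^*$.

*Step 1: a splitting of the rules.* By (I), $\Gamma^*$ is imitated by the game with two blind moves, $0$ followed by $d$. Apply Lemma 2 with $r=d$ and $D=\{0\}$. The two sets $E_x$ cover $P$, so $F=P_K$. Hence $a_d$ depends only on $s_K$, and $a_0$ only on $s_{T\setminus K}$. In particular $d\in K$ and $0\notin K$.

Put $Z_i=a_{j_1}\cdots a_{j_i}$. Under $p^\circ$, the conditional probability that $a_d=1$ exceeds $1/4$ at histories with $Z_k=1$, and equals $1/4$ at the others. So move $d$ has a rule that announces $Z_k$.

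Use this rule, and give $j_{i+1},\dots,j_k$ the constant rule 1. These changes leave $Z_i$ unaffected and make $a_d=Z_i$. Thus $Z_i$ depends only on $s_K$. It follows that $j_i\in K$. It also follows that $Z_i$ is independent of $a_0$ under every behavior profile of $\Gamma^*$, since such a profile amounts to drawing the rules independently.

*Step 2: the order of the voters.* Suppose that $i$ is the first index with $j_i\ne i$, so that $j_i>i$. In $\Gamma$, let $a_0$ and $a_i$ be fair coins. Let voter $j_i$ copy $a_0$ if $a_i=0$ and vote 1 otherwise, and let all other voters vote 1. Then $Z_i=a_{j_i}$ is correlated with $a_0$, contrary to Step 1. So $j_i=i$ for all $i\le k$.

If $k<n$, let the first $k$ voters of $\Gamma^*$ toss fair coins, let the others vote 0, and let $d$ announce $Z_k$. This violates (II). Hence $k=n$ and $K=T\setminus\{0\}$.

*Step 3: the position of the state.* Since $a_0$ depends on no rule but its own, move 0 is blind. It is therefore independent of all actions preceding it in $\Gamma^*$. In $\Gamma$, voter 2 can copy $a_0$ when $a_1=0$, so move 0 precedes voter 2 in $\Gamma^*$.

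Voter 1 is also blind. Her only possible predecessor is move 0, and $Z_1$ does not depend on $s_0$. We may thus take $\Gamma^*$ to have the same order as $\Gamma$. Its partitions then refine those of $\Gamma$, as is seen from a full-support profile of $\Gamma$ that uses different mixtures at different information sets.

*Step 4: no information set is split.* In $\Gamma$, the only information set of voter $j$ with more than one history is $\{(0,1^{j-1}),(1,1^{j-1})\}$, where the first entry is $a_0$. Splitting it would allow $Z_j$ to depend on $s_0$.

Since $a_d$ does not depend on $s_0$, changing $s_0$ alone never changes the information set reached at $d$. So $(0,1^n)$ and $(1,1^n)$ share an information set. So do
$$(0,1^{i-1},0,w)\quad\text{and}\quad(1,1^{i-1},0,w')$$
for all $i$ and all $w,w'\in\{0,1\}^{n-i}$, because the voters after $i$ see $a_0$. Every history containing a zero vote therefore shares an information set with one in which $a_0=a_n=0$.

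All histories with $a_0=a_n=0$ lie in one information set. Otherwise fair coins at the earlier moves, with $d$ playing the indicator of one such information set, would violate (II). Hence the partition at $d$ is that of $\Gamma$. This completes Case 2.

Any chain from $\Gamma$ to $\Gamma'$ begins in Case 2 and ends in Case 1. So some step leads from a game in Case 2 to a game in Case 1. The former has the same partitions as $\Gamma$, and hence the same distributions. By Case 1, this step has all the stated properties. ∎
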